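\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Non-Strongly-Monotone Stochastic Quasi-Variational Inequalities: The Sharp Threshold for Linear Convergence and Optimal Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic quasi-variational inequalities whose operator is $L$-Lipschitz and has quadratic growth with modulus $\mu$, and whose projection onto the moving constraint set is $\gamma$-Lipschitz in the parameter. Alizadeh and Jalilzadeh proved linear convergence when $\gamma+\sqrt{1-\mu^2/L^2}<1$ and asked whether a rate is possible without this condition. We prove linear convergence for every $\gamma<\mu/L$, with the optimal stochastic term $\cO(\nu^2/((\mu-\gamma L)^2\epsilon^2))$ in the sample complexity, where $\nu^2$ is the variance. The threshold is exact: if $\mu<L$ and $\gamma\ge\mu/L$, no method has a uniform rate in the distance to the solution set. For monotone operators and $\gamma$ at most a fixed fraction of $\mu/L$, we also reduce the number of projections from $\cO((L/\mu)^2\log(1/\epsilon))$ to the optimal $\cO((L/\mu)\log(1/\epsilon))$, even if the solution set is nonconvex. When the solution is unique, a single-loop method matches both of our lower bounds all the way up to the threshold.
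\end{abstract}

\section{Introduction}
Quasi-variational inequalities (QVIs) describe equilibria in which the feasible set depends on the decision itself, as it does when players restrict one another's strategies. Let $X\subseteq\R^n$ be closed and convex, and let $K(x)\subseteq X$ be nonempty, closed and convex for each $x\in X$. The stochastic QVI asks for a point $x^*\in K(x^*)$ with
\begin{equation}\label{sqvi}\tag{SQVI}
\ip{F(x^*)}{y-x^*}\ge0\qquad\forall y\in K(x^*),
\end{equation}
where $F(x)=\E[G(x,\xi)]$ is available only through samples.

The convergence theory involves three constants: the Lipschitz constant $L$ of $F$, its modulus $\mu$ of strong monotonicity or of quadratic growth, and the Lipschitz constant $\gamma$ of the projection onto $K(x)$ as a function of $x$. For strongly monotone $F$, Noor and Oettli \cite{NO} proved unique solvability under
\begin{equation}\label{old}
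\gamma+\sqrt{1-\mu^2/L^2}<1 .
\end{equation}
The same condition underlies the analysis of relaxed, inertial and stochastic projection methods \cite{MJN,YJS,AOJ}. Nesterov and Scrimali \cite{NS} weakened it to $\gamma<\mu/L$ for deterministic strongly monotone problems. Their scheme has two levels and approximately solves a variational inequality (VI) over a frozen set at each outer step; see \cite{AJSV} for an extension to projected solutions. Wachsmuth \cite{W} showed that $\gamma<\mu/L$ is sharp for unique solvability. Recently, Jardim, Sagastiz\'abal and Solodov \cite{JSS} analyzed another deterministic method with VI subproblems, under calmness or for translated sets.

Without strong monotonicity, a VI over a frozen set can have many solutions, and the contraction argument of \cite{NS} is not available. Alizadeh and Jalilzadeh \cite{AJ} treated this case for monotone operators with quadratic growth. Their main theorem gives linear convergence under \eqref{old}, and they leave open whether any rate, linear or sublinear, holds without \eqref{old}. For ill-conditioned problems, \eqref{old} limits $\gamma$ to about $\mu^2/(2L^2)$, and their iteration bound grows like $L^2/\mu^2$. We answer their question and remove both squares.

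\subsection{Outline of the Paper}
Section \ref{sec:app} recalls two models, and Section \ref{sec:con} summarizes the results. Section \ref{sec:pre} contains the assumptions and the projection inequality on which the upper bounds rest. The algorithms are in Section \ref{sec:met} and the lower bounds in Section \ref{sec:low}. Section \ref{sec:end} lists what remains open. The longer proofs are in the appendix.

\section{Applications}\label{sec:app}
\subsection{Generalized Nash Equilibrium}
Suppose that player $i$ minimizes a smooth expected cost $f_i(x_i,x_{-i})$, convex in $x_i$, over a set $K_i(x_{-i})$. The equilibria solve \eqref{sqvi} with $F=(\nabla_{x_i}f_i)_i$ and $K(x)=\prod_iK_i(x_{-i})$. If the rivals only shift each player's feasible set, then $K(x)=\psi(x)+Z$ for a fixed closed convex set $Z$, and
\begin{equation}\label{shift}
\cP_{K(x)}[u]=u-(I-\cP_Z)[u-\psi(x)].
\end{equation}
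Since $I-\cP_Z$ is nonexpansive, $\gamma$ can be taken to be the Lipschitz constant of $\psi$, as observed in \cite{NS}. Thus $\gamma$ measures how strongly the constraints couple the players.

\subsection{Saddle Point Problems with Coupling Constraints}
A zero-sum game with a convex-concave payoff $f(u,w)$ has the monotone operator $F=(\nabla_uf,-\nabla_wf)$. A strong bilinear interaction typically makes $L/\mu$ large. If $L/\mu=100$, then \eqref{old} requires $\gamma<5.1\cdot10^{-5}$, whereas the results below apply to every $\gamma<10^{-2}$.

\section{Contributions}\label{sec:con}
Throughout the paper we write
\[
\kappa=L/\mu,\qquad \sigma=\mu-\gamma L,\qquad \delta=\sigma/\mu=1-\gamma\kappa .
\]
The number $\delta$ is the contraction gap of \cite{NS}. Let $R$ bound the initial distance to the solution set $X^*$, and let $\nu^2$ bound the variance of one sample.

\begin{enumerate}
\item[(i)] \emph{The range of linear convergence.} We replace the contraction factor $\gamma+\sqrt{1-2\eta\mu+\eta^2L^2}$ of \cite{AJ}, where $\eta$ is the step-size, by $\sqrt{\gamma^2+1-2\eta\mu+\eta^2L^2}$. The gradient method therefore converges linearly whenever $\gamma<\mu/L$, and monotonicity is not needed (Theorem \ref{th:grad}).
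\item[(ii)] \emph{Faster methods.} We reduce the dependence on the condition number from $\kappa^2$ to $\kappa$. We do so first for unique solutions (Theorem \ref{th:refl}), and then for monotone operators with arbitrary solution sets (Theorem \ref{th:prox}). Theorem \ref{th:refl} improves on \cite{NS} even for deterministic strongly monotone problems, since it removes the inner loop and the logarithmic factor that this loop costs.
\item[(iii)] \emph{Lower bounds.} We bound the numbers of projections and samples from below, and show that no uniform rate exists for $\gamma\ge\mu/L$ (Theorem \ref{th:low} and Corollary \ref{cor:none}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Cost of an $\epsilon$-solution when $\gamma<\mu/L$, up to absolute constants. Projections are in units of $\log(R/\epsilon)$. Samples beyond one per projection are in units of $\nu^2/(\sigma\epsilon)^2$.}
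\smallskip
\begin{tabular}{llcc}\toprule
Result & Additional hypothesis & Projections & Samples\\\midrule
Corollary \ref{cor:grad} & none & $\kappa^2/\delta$ & $1$\\
Theorem \ref{th:refl} & unique solution & $\kappa/\delta$ & $1$\\
Theorem \ref{th:prox} & $F$ monotone, $X^*$ convex & $(\kappa/\delta)\log(2/\delta)$ & $\delta^{-1}$\\
Theorem \ref{th:prox} & $F$ monotone & $(\kappa/\delta+\delta^{-4})\log(2/\delta)$ & $\delta^{-4}$\\\midrule
Theorem \ref{th:low} (lower bound) & $\kappa\ge2$ & $\kappa/\delta$ & $1$\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
The norm is Euclidean, and $\cP_Z$ is the projection onto $Z$. We put $d(x)=\operatorname{dist}(x,X^*)$. A random point $x$ is an \emph{$\epsilon$-solution} if $\E[d(x)^2]\le\epsilon^2$, which implies the criterion $\E[d(x)]\le\epsilon$ of \cite{AJ}. Complexity statements assume $0<\epsilon\le R/2$. We denote by $G_N(x)$ the average of $N$ new samples $G(x,\xi)$.

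\subsection{Quadratic Growth Property}
We use the definition of \cite{AJ}; see \cite{NNG} for its origin in optimization.

\begin{definition}
$F$ has quadratic growth (QG) with modulus $\mu>0$ if every $x\in X$ has a nearest point $\bar x\in X^*$ such that
$\ip{F(x)-F(\bar x)}{x-\bar x}\ge\mu\|x-\bar x\|^2$.
\end{definition}

From now on $\bar x$ denotes such a point. In contrast to monotone VIs, the solution set need not be convex.

\medskip\noindent{\bf Example.} Let $X=[-1,1]^2$, $F(x)=(0,x_2)$ and $K(x)=[-1,1]\times\{|x_1|/2\}$. Then $F$ is monotone, $L=1$, $\gamma=1/2$, and $X^*$ is the graph of $s\mapsto|s|/2$. A nearest solution satisfies $|x_1-\bar x_1|\le|x_2-\bar x_2|/2$, since otherwise moving $\bar x_1$ towards $x_1$ would reduce the distance. Hence QG holds with $\mu=4/5$. Here $\gamma<\mu/L$, but \eqref{old} fails.

\subsection{Assumptions and Technical Lemmas}
\begin{assumption}\label{a1}
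$X^*\neq\emptyset$, and $F$ is $L$-Lipschitz on $X$ and has QG with modulus $\mu\in(0,L]$.
\end{assumption}
\begin{assumption}\label{a2}
Conditionally on the past, which determines $x$, the error $w=G_N(x)-F(x)$ has mean zero and second moment at most $\nu^2/N$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\cP_{K(x)}[u]-\cP_{K(y)}[u]\|\le\gamma\|x-y\|$ for all $x,y\in X$ and $u\in\R^n$.
\end{assumption}
\begin{assumption}\label{a4}
Given $x\in X$ and $u\in\R^n$, an inner algorithm $\cM$ returns after $t$ steps a point of $X$ whose squared distance from $\cP_{K(x)}[u]$ is at most $C/t^2$.
\end{assumption}

One call of $\cM$ counts as one projection. Exact projections correspond to $C=0$.

\begin{remark}
Assumption \ref{a3} is the standard form of the condition \cite{NO,NS}. In \cite{AJ} it is written for $u\in X$, but the proofs there apply it at $u=x-\eta G_N(x)$, which can be any point of $\R^n$. The restriction to $u\in X$ would not suffice. For example, take $X=[-1,1]^2$, $K(x)=\{(s,\varepsilon x_1s):|s|\le1\}$ and $F(x)=x+(0,H)$ with $H>0$. Then $\mu=L=1$, $X^*=\{0\}$, and the restricted condition holds with $\gamma=\cO(\varepsilon)$ for every $H$. Yet a projected step with $\eta=1$ multiplies a small $x_1$ by about $-\varepsilon H$.
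\end{remark}

For a closed convex set $Z$ and $p\in Z$, we have $p=\cP_Z[u]$ if and only if $\ip{u-p}{p-z}\ge0$ for all $z\in Z$. Consequently, for every $\eta>0$,
\begin{equation}\label{fix}
x\in X^*\iff x=\cP_{K(x)}[x-\eta F(x)] .
\end{equation}
In particular, $X^*$ is closed.

Condition \eqref{old} arises from adding the effects of moving the point and moving the set. The next lemma shows that only their squares add. The device of scaling a normal vector to infinity comes from the stability analysis in \cite{NS}.

\begin{lemma}\label{key}
Let Assumption \ref{a3} hold. Let $p=\cP_{K(x)}[u]$, $p'=\cP_{K(y)}[u']$ and $\Delta=(u-p)-(u'-p')$. Then
\begin{align}
\ip{\Delta}{p-p'}&\ge-\gamma\|x-y\|\,\|\Delta\|,\label{normal}\\
\|p-p'\|^2&\le\|u-u'\|^2+\gamma^2\|x-y\|^2.\label{pyth}
\end{align}
\end{lemma}
\begin{proof}
Let $h=\gamma\|x-y\|$. For $t>0$ put $u_t=p'+t(u'-p')$ and $p_t=\cP_{K(x)}[u_t]$. Since $\cP_{K(y)}[u_t]=p'$, Assumption \ref{a3} gives $\|p_t-p'\|\le h$. Both $p$ and $p_t$ are projections onto $K(x)$, so
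\[
\ip{u-p}{p-p_t}\ge0,\qquad \ip{u'-p'+(p'-p_t)/t}{p_t-p}\ge0 .
\]
Adding these inequalities gives
\[
\ip{\Delta}{p-p_t}\ge t^{-1}\ip{p'-p_t}{p-p_t}\ge-t^{-1}h(\|p-p'\|+h).
\]
Also $\ip{\Delta}{p_t-p'}\ge-h\|\Delta\|$. Adding again and letting $t\to\infty$ proves \eqref{normal}. Finally, $u-u'=(p-p')+\Delta$, so
\[
\|u-u'\|^2\ge\|p-p'\|^2-2h\|\Delta\|+\|\Delta\|^2\ge\|p-p'\|^2-h^2.\qedhere
\]
\end{proof}

All our methods choose batch sizes and inner step counts in the same way. Given $\eta,R>0$ and $\theta\in(0,1/4]$, let $\rho=1-\theta$ and
\begin{equation}\label{sched}
N_k=1+\Big\lfloor\frac{28\eta^2\nu^2}{\theta R^2\rho^k}\Big\rfloor,\qquad
t_k=1+\Big\lfloor\frac{\sqrt{6C}}{\theta R\rho^{k/2}}\Big\rfloor .
\end{equation}

\begin{lemma}\label{rec}
Suppose that $a_0\le cR^2$ with $c\ge1$, and that
\begin{equation}\label{recursion}
a_{k+1}\le(1-2\theta)a_k+\frac{14\eta^2\nu^2}{N_k}+\frac{3C}{\theta t_k^2}\qquad(k\ge0).
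\end{equation}
Then $a_k\le cR^2\rho^k$ for all $k$. If $T$ is the least integer with $R^2\rho^T\le\epsilon^2$, then
\[
T\le1+\frac2\theta\log\frac R\epsilon,\qquad
\sum_{k<T}N_k\le T+\frac{28\eta^2\nu^2}{\theta^2\epsilon^2},\qquad
\sum_{k<T}t_k\le T+\frac{5\sqrt C}{\theta^2\epsilon}.
\]
\end{lemma}
\begin{proof}
Each of the last two terms in \eqref{recursion} is at most $\theta R^2\rho^k/2$, so the first claim follows by induction. Minimality of $T$ gives $R^2\rho^{T-1}>\epsilon^2$, which bounds $T$. It also gives $(R^2\rho^k)^{-1}\le\epsilon^{-2}\rho^{T-1-k}$ for $k<T$. Now use $\sum_{j\ge0}\rho^j=1/\theta$ and $\sum_{j\ge0}\rho^{j/2}\le2/\theta$.
\end{proof}

\section{Proposed Methods}\label{sec:met}
Reaching the threshold requires no new algorithm, so we begin with the inexact gradient method of \cite{AJ}. We then give two methods with a better dependence on $\kappa$.

\begin{algorithm}[ht]
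\caption{inexact Gradient SQVI (iG-SQVI) \cite{AJ}}\label{alg:grad}
{\bf Input:} $x_0\in X$, $\eta>0$, $\alpha\in(0,1]$, $\{N_k\}$, $\{t_k\}$.\\
{\bf for} $k=0,\dots,T-1$ {\bf do}\\
\hspace*{1em}(1) Compute $s_k\approx p_k:=\cP_{K(x_k)}[x_k-\eta G_{N_k}(x_k)]$ by $t_k$ steps of $\cM$.\\
\hspace*{1em}(2) $x_{k+1}=(1-\alpha)x_k+\alpha s_k$.\\
{\bf end for}
\end{algorithm}

\subsection{Convergence Analysis}
Let $w_k=G_{N_k}(x_k)-F(x_k)$ be the sampling error and $e_k=s_k-p_k$ the projection error.

\begin{theorem}\label{th:grad}
Let Assumptions \ref{a1} and \ref{a3} hold with $\gamma<\mu/L$, and let $|\eta-\mu/L^2|<\sqrt{\mu^2-\gamma^2L^2}/L^2$. Then
\[
\beta:=\sqrt{\gamma^2+1-2\eta\mu+\eta^2L^2}<1,
\]
and with $q=\alpha(1-\beta)$ the iterates of Algorithm \ref{alg:grad} satisfy, for all $T\ge1$,
\[
d(x_T)\le(1-q)^Td(x_0)+\alpha\sum_{k=0}^{T-1}(1-q)^{T-k-1}\big(\|e_k\|+\eta\|w_k\|\big).
\]
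\end{theorem}
\begin{proof}
We have $\beta^2=1+L^2(\eta-\mu/L^2)^2-(\mu^2-\gamma^2L^2)/L^2<1$. For $x\in X$, apply \eqref{fix} at $\bar x$, then \eqref{pyth}, and then QG and Lipschitz continuity:
\begin{equation}\label{step}
\|\cP_{K(x)}[x-\eta F(x)]-\bar x\|^2\le\|x-\bar x-\eta(F(x)-F(\bar x))\|^2+\gamma^2d(x)^2\le\beta^2d(x)^2 .
\end{equation}
Since $\cP_{K(x_k)}$ is nonexpansive, $\|s_k-\bar x_k\|\le\beta d(x_k)+\eta\|w_k\|+\|e_k\|$. Hence
\begin{equation}\label{onestep}
d(x_{k+1})\le\|x_{k+1}-\bar x_k\|\le(1-q)d(x_k)+\alpha(\|e_k\|+\eta\|w_k\|).
\end{equation}
Iterating this inequality proves the claim.
\end{proof}

A mean-square version of this argument gives the optimal stochastic term.

\begin{corollary}[Increasing sample-size]\label{cor:grad}
Let Assumptions \ref{a1}--\ref{a4} hold with $\gamma<\mu/L$, and let $d(x_0)\le R$. Run Algorithm \ref{alg:grad} with $\alpha=1$, $\eta=\mu/L^2$, and \eqref{sched} for $\theta=(\mu^2/L^2-\gamma^2)/4$.

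{\bf(i)} $\E[d(x_k)^2]\le R^2(1-\theta)^k$, and $x_k$ converges almost surely to a point of $X^*$.

{\bf(ii)} An $\epsilon$-solution is found with $T=\cO(\frac{\kappa^2}\delta\log\frac R\epsilon)$ projections, $T+\cO(\frac{\nu^2}{\sigma^2\epsilon^2})$ samples, and $T+\cO(\frac{\sqrt C}{\theta^2\epsilon})$ inner steps.
\end{corollary}
\begin{proof}
Here $\beta^2=1-4\theta$. Apply \eqref{pyth} with $u=x_k-\eta F(x_k)-\eta w_k$ and $u'=\bar x_k-\eta F(\bar x_k)$, and take the expectation given the past. The term linear in $w_k$ vanishes, so $\E[d(p_k)^2]\le(1-4\theta)\E[d(x_k)^2]+\eta^2\nu^2/N_k$. By Young's inequality,
\[
d(x_{k+1})^2\le(1+2\theta)d(p_k)^2+\big(1+\tfrac1{2\theta}\big)C/t_k^2 .
\]
Thus $a_k=\E[d(x_k)^2]$ satisfies \eqref{recursion}. Lemma \ref{rec} gives the rate. It also gives (ii), because $\theta\ge\delta/(4\kappa^2)$ and $\eta/\theta\le4/\sigma$.

By \eqref{onestep}, $\|x_{k+1}-x_k\|\le2d(x_k)+\|e_k\|+\eta\|w_k\|$. The expectation of the right side decays geometrically, so the right side is almost surely summable. Hence $x_k$ converges and $d(x_k)\to0$ almost surely.
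\end{proof}

\begin{remark}
The extra-gradient method in \cite[Theorem 1]{AJ} takes two projected steps, with retraction parameters $\bar b$ and $\bar\alpha$. Its rate parameter is $q=\bar\alpha(1-\beta)(1+\beta\bar b)$, and the estimate of the intermediate point in that proof requires $\bar b\le1$. Hence $q\le1-\beta^2\le\kappa^{-2}$, and two steps of Algorithm \ref{alg:grad} with $\alpha=1$ give at least this contraction. If $\bar\alpha=1$ or $X^*$ is convex, applying \eqref{onestep} twice also yields the bound of that theorem with our smaller $\beta$.
\end{remark}

\subsection{Reflected Gradient Approach}
A rate governed by $\kappa$ calls for steps of length about $1/L$. For VIs this is achieved by the forward-reflected-backward method \cite{MT} and by operator extrapolation \cite{KLL}. We adapt these methods by lowering the extrapolation weight from $\eta$ to $\eta-\gamma/L$. With this weight, the error caused by the motion of $K$ is absorbed by a Lyapunov function, however small $\sigma$ is.

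\begin{algorithm}[ht]
\caption{inexact Reflected Gradient SQVI (iRG-SQVI)}\label{alg:refl}
{\bf Input:} $x_0\in X$, $R>0$. Set $\eta=\frac1{4L}$, $b=\eta-\frac\gamma L$ and $\theta=\frac\sigma{32L}$. Define $N_k,t_k$ by \eqref{sched}, and draw $\hat G_{-1}=G_{N_0}(x_0)$.\\
{\bf for} $k=0,\dots,T-1$ {\bf do}\\
\hspace*{1em}(1) Draw $\hat G_k=G_{N_k}(x_k)$.\\
\hspace*{1em}(2) Compute $x_{k+1}\approx\cP_{K(x_k)}[x_k-\eta\hat G_k-b(\hat G_k-\hat G_{k-1})]$ by $t_k$ steps of $\cM$.\\
{\bf end for}
\end{algorithm}

\begin{theorem}\label{th:refl}
Let Assumptions \ref{a1}--\ref{a4} hold with $X^*=\{x^*\}$, $\gamma<\mu/L$ and $\gamma\le1/4$. If $\E\|x_0-x^*\|^2\le R^2$, then Algorithm \ref{alg:refl} satisfies
\begin{equation}\label{reflrate}
\E\|x_T-x^*\|^2\le20R^2\Big(1-\frac{\sigma}{32L}\Big)^T .
\end{equation}
It finds an $\epsilon$-solution with $\cO(\frac L\sigma\log\frac R\epsilon)$ projections and $\cO(\frac L\sigma\log\frac R\epsilon+\frac{\nu^2}{\sigma^2\epsilon^2})$ samples.
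\end{theorem}

The proof is in Appendix \ref{app:refl}. The restriction $\gamma\le1/4$ costs nothing: if $1/4<\gamma<\mu/L$, then $\kappa<4$ and Corollary \ref{cor:grad} gives the same complexity.

\subsection{Proximal Approach for Non-Unique Solutions}
We now assume that $F$ is monotone, as in \cite{AJ}, and allow any solution set. We apply the proximal point method \cite{Ro} to the residual map
\[
B=(I-\cT)/\eta_0,\qquad\text{where}\quad \cT(x)=\cP_{K(x)}[x-\eta_0F(x)],\quad \eta_0=\mu/L^2 .
\]
The resolvent of $B$ is computed from an auxiliary QVI on $X$. For $x\in X$ and $\lambda>0$, its operator $\tilde F$ and constraint map $\tilde K$ are
\begin{equation}\label{sub}
\tilde F(z)=F(Y(z))+\frac{z-x}{\eta_0+\lambda},\qquad \tilde K(z)=K(Y(z)),\qquad Y(z)=\frac{\eta_0x+\lambda z}{\eta_0+\lambda}.
\end{equation}

\begin{lemma}\label{lem:res}
Let Assumptions \ref{a1} and \ref{a3} hold with $F$ monotone, $\gamma<\mu/L$ and $\kappa\ge4$. Let $0<\lambda\le1/(32\mu)$ and $x,x'\in X$.

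{\bf(a)} $\ip{B(x)-B(x')}{x-x'}\ge-\mu\|x-x'\|^2$ and $\ip{B(x)}{x-\bar x}\ge\frac\sigma2d(x)^2$.

{\bf(b)} The equation $y+\lambda B(y)=x$ has a unique solution $y=J_\lambda(x)$ in $X$. The map $J_\lambda$ is $(1-\lambda\mu)^{-1}$-Lipschitz and fixes every point of $X^*$.

{\bf(c)} The QVI \eqref{sub} has a unique solution $z^*$, with $Y(z^*)=J_\lambda(x)$ and $\|z^*-x\|\le3d(x)$. It satisfies Assumptions \ref{a1} and \ref{a3} with the constants $\tilde\mu=1/(\eta_0+\lambda)$, $\tilde L=L+\tilde\mu$ and $\gamma$. Moreover, $\tilde\mu-\gamma\tilde L\ge\tilde\mu/2$.
\end{lemma}
\begin{proof}
(a) By \eqref{pyth} and monotonicity,
\[
\|\cT(x)-\cT(x')\|^2\le(1+\eta_0^2L^2+\gamma^2)\|x-x'\|^2\le(1+2\kappa^{-2})\|x-x'\|^2 .
\]
So $\cT$ is Lipschitz with constant $1+\kappa^{-2}=1+\eta_0\mu$, which gives the first inequality. For $\eta=\eta_0$ we have $\beta^2\le1-\eta_0\sigma$. Hence \eqref{step} yields $\|\cT(x)-\bar x\|\le(1-\eta_0\sigma/2)d(x)$, which gives the second.

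(b), (c) We have $z-\eta_0\tilde F(z)=Y(z)-\eta_0F(Y(z))$. By \eqref{fix}, the solutions of \eqref{sub} are therefore the fixed points of $\cT\circ Y:X\to X$. This map has Lipschitz constant $\lambda(1+\eta_0\mu)/(\eta_0+\lambda)<1$, so it has a unique fixed point $z^*$. The point $y=Y(z^*)$ satisfies $(\eta_0+\lambda)y=\eta_0x+\lambda\cT(y)$, that is, $y+\lambda B(y)=x$. By (a), $I+\lambda B$ is $(1-\lambda\mu)$-strongly monotone on $X$. Since $B=0$ on $X^*$, this proves (b).

Next, $z^*=\cT(J_\lambda(x))$ gives $\|z^*-\bar x\|\le\frac{17}{16}\cdot\frac{32}{31}d(x)\le2d(x)$, so $\|z^*-x\|\le3d(x)$. Since $Y$ is a homothety with ratio in $(0,1)$, the operator $\tilde F$ is $\tilde\mu$-strongly monotone and $\tilde L$-Lipschitz, and $\tilde K$ inherits Assumption \ref{a3}. Finally,
\[
\gamma\tilde L/\tilde\mu=\gamma+\gamma L(\eta_0+\lambda)\le\tfrac14+\tfrac1{16}+\tfrac1{32}<\tfrac12.\qedhere
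\]
\end{proof}

One difficulty remains. QG gives information only at a nearest solution. If $X^*$ is nonconvex, the solutions nearest to $x$ and to $J_\lambda(x)$ can be far apart, and the usual one-step analysis breaks down. We use instead that the flow $\dot u=-B(u)$ decreases $d$. A first proximal step makes the residual small, after which shorter steps track the flow accurately. The number of short steps needed does not depend on $\kappa$. Set
\begin{equation}\label{par}
m=\begin{cases}8&\text{if $X^*$ is known to be convex},\\ \lceil(32/\delta)^3\rceil&\text{otherwise},\end{cases}
\qquad\lambda_0=\frac\delta{32\mu},\qquad\lambda_1=\dots=\lambda_m=\frac1{4m\mu}.
\end{equation}

\begin{lemma}\label{lem:epoch}
Under the hypotheses of Lemma \ref{lem:res}, let $y_{-1}=x\in X$ and $y_j=J_{\lambda_j}(y_{j-1})$ for $0\le j\le m$. Then $d(y_m)\le(1-\delta/16)\,d(x)$.
\end{lemma}

\begin{algorithm}[ht]
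\caption{inexact Proximal SQVI (iP-SQVI)}\label{alg:prox}
{\bf Input:} $x_0\in X$, $R\ge d(x_0)$, and the parameters \eqref{par}.\\
Set $R_k=(1-\frac\delta{32})^kR$, $\zeta_0=\frac\delta{128}$ and $\zeta_1=\dots=\zeta_m=\frac\delta{128m}$.\\
{\bf for} $k=0,\dots,T-1$ {\bf do}\\
\hspace*{1em}(1) $\hat y_{-1}=x_k$.\\
\hspace*{1em}(2) For $j=0,\dots,m$: form \eqref{sub} with $(x,\lambda)=(\hat y_{j-1},\lambda_j)$. Run Algorithm \ref{alg:refl} on it from $\hat y_{j-1}$, with constants $\tilde\mu,\tilde L,\gamma$ and radius $6R_k$, until the right side of \eqref{reflrate} is at most $(\zeta_jR_k)^2$. If $z$ is the last iterate, set $\hat y_j=Y(z)$.\\
\hspace*{1em}(3) $x_{k+1}=\hat y_m$.\\
{\bf end for}
\end{algorithm}

\begin{theorem}\label{th:prox}
Let Assumptions \ref{a1}--\ref{a4} hold with $F$ monotone and $\gamma<\mu/L$, and let $d(x_0)\le R$. If $\kappa^2\ge2m$, then Algorithm \ref{alg:prox} satisfies $\E[d(x_k)^2]\le R_k^2$. It finds an $\epsilon$-solution with
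\[
P=\cO\Big(\frac{\kappa+m}{\delta}\log\frac2\delta\,\log\frac R\epsilon\Big)\ \text{projections}\quad\text{and}\quad
\cO\Big(P+\frac m\delta\cdot\frac{\nu^2}{\sigma^2\epsilon^2}\Big)\ \text{samples}.
\]
If $\kappa^2<2m$, Algorithm \ref{alg:grad} attains the same complexity bounds.
\end{theorem}

Lemma \ref{lem:epoch} and Theorem \ref{th:prox} are proved in Appendix \ref{app:prox}. Bounding $\delta$ from below gives the following.

\begin{corollary}[Fixed fraction of the threshold]\label{cor:fixed}
Fix $\delta_0\in(0,1)$. Let Assumptions \ref{a1}--\ref{a4} hold with $F$ monotone and $\gamma\le(1-\delta_0)\mu/L$. Then an $\epsilon$-solution can be found with $\cO(\kappa\log\frac R\epsilon)$ projections and $\cO(\kappa\log\frac R\epsilon+\frac{\nu^2}{\mu^2\epsilon^2})$ samples, where the constants depend only on $\delta_0$.
\end{corollary}

Condition \eqref{old} implies $\gamma<\kappa^{-2}$. For $\kappa\ge2$, the case $\delta_0=1/2$ therefore already contains the whole range of \cite[Theorem 1]{AJ}.

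\section{Lower Bounds}\label{sec:low}
Fix $0<\mu<L$ and $R>0$, and put $\omega=\sqrt{L^2-\mu^2}$. Let $\mathcal I(\gamma)$ be the class of instances, in any dimension, with the following properties:
\begin{itemize}
\item $X$ is the ball of radius $R/(1-\mu/L)$ centered at the starting point $x_0=0$;
\item $F$ is affine, $\mu$-strongly monotone and $L$-Lipschitz;
\item Assumption \ref{a3} holds, the solution $x^*$ is unique, and $\|x^*\|\le R$.
\end{itemize}
An \emph{oracle call} at $(x,u)\in X\times\R^n$ returns $F(x)$ and $\cP_{K(x)}[u]$ exactly.

\begin{theorem}\label{th:low}
Let $0\le\gamma<\mu/L$.

{\bf(i)} For every deterministic method that makes at most $T$ oracle calls, there is an instance in $\mathcal I(\gamma)$ on which its output $\hat x$ satisfies $\|\hat x-x^*\|\ge R\exp(-2(T+1)\sigma/\omega)$.

{\bf(ii)} Let $\nu>0$ and $\epsilon\le R/4$. Suppose that a possibly randomized method knows $K$, accesses $F$ through at most $N$ samples, and achieves $\E\|\hat x-x^*\|\le\epsilon$ on every two-dimensional instance in $\mathcal I(\gamma)$ satisfying Assumption \ref{a2}. Then
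\[
N\ge\frac{\omega^2}{64L^2}\cdot\frac{\nu^2}{\sigma^2\epsilon^2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. It combines the scaled rotation and the change of variables in Wachsmuth's example \cite[Theorem 3.6]{W} with Nemirovsky's resisting oracle \cite{Ne} and Le Cam's two-point method. For $\kappa\ge2$ we have $\omega\ge\sqrt3L/2$. The bounds then match Theorem \ref{th:refl}, Corollary \ref{cor:fixed} and the stochastic term of Corollary \ref{cor:grad}. They also show that the threshold cannot be raised.

\begin{corollary}[No rate at or above the threshold]\label{cor:none}
Let $\gamma\ge\mu/L$. For every $T$, each deterministic method with $T$ oracle calls has worst-case error at least $R$ on $\mathcal I(\gamma)$, so it does no better than returning $x_0$. If $\nu>0$, no finite sample budget guarantees $\E\|\hat x-x^*\|\le R/4$, even for randomized methods in dimension two.
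\end{corollary}
\begin{proof}
We have $\mathcal I(\gamma')\subseteq\mathcal I(\gamma)$ for all $\gamma'<\mu/L$. Apply Theorem \ref{th:low} to $\gamma'$ and let $\gamma'\uparrow\mu/L$.
\end{proof}

\section{Conclusion}\label{sec:end}
Under quadratic growth with $\mu<L$, a uniform rate for the distance to the solution set exists exactly when $\gamma<\mu/L$, and the rate is then linear. The sampling cost is governed by the effective modulus $\mu-\gamma L$. For $\kappa\ge2$, our projection bounds are optimal when the solution is unique. For monotone $F$, they are optimal up to the factor $\log(2/\delta)$ when $X^*$ is convex or $\delta\ge\kappa^{-1/3}$.

We have not determined the optimal number of projections for nonconvex solution sets with $\delta\ll\kappa^{-1/3}$. Our projection lower bound covers only deterministic methods, in high dimension. The numerical constants, especially those of Algorithm \ref{alg:prox}, were chosen to keep the proofs short, and we have not tested the methods numerically.

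\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Reflected Gradient Method}\label{app:refl}
{\bf Proof of Theorem \ref{th:refl}.}
Put $a=\gamma/L$, so that $a,b\ge0$ and $a+b=\eta$.

\medskip\noindent\emph{The Lyapunov function.} For $x\in X$ and $H\in\R^n$ define
\[
v=x-x^*,\qquad g=F(x)-F(x^*),\qquad D=F(x)-H,\qquad W=v-ag-bD,
\]
\[
\Phi(x,H)=\|W\|^2+\eta\gamma L\|v\|^2+b\eta\|D\|^2 .
\]
We have $a\|g\|\le\|v\|/4$ and $\eta\gamma L\le1/16$. Hence $\frac34\|v\|\le\|W\|+b\|D\|\le\sqrt{2\Phi}$ and $\|W\|\le\frac54\|v\|+b\|D\|$. It follows that
\begin{equation}\label{equiv}
\tfrac14\|v\|^2\le\Phi\le4\|v\|^2+3b\eta\|D\|^2 .
\end{equation}
Moreover, $\sqrt\Phi$ is the norm of $(W,\sqrt{\eta\gamma L}\,v,\sqrt{b\eta}\,D)$. The three blocks are Lipschitz in $x$ with constants $\frac54,\frac14,\frac14$, so $\sqrt\Phi$ is $\sqrt2$-Lipschitz in $x$.

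\medskip\noindent\emph{One exact step.} Fix $k$. Let $p$ be the exact projection in step (2), and let $w=\hat G_k-F(x_k)$. Symbols without a subscript refer to $(x_k,\hat G_{k-1})$, and symbols with the subscript $+$ refer to $(p,\hat G_k)$. Then $\hat G_k-\hat G_{k-1}=D+w$ and $D_+=g_+-g-w$. Define
\[
s=x_k-p-b(D+w),\qquad r=s+\eta D_+ .
\]
Using $a+b=\eta$, we find
\begin{equation}\label{rid}
W-\eta w-W_+=x_k-p+a(D_++w)+b(D_+-D)-\eta w=r .
\end{equation}
Apply Lemma \ref{key} to $p$ and $x^*=\cP_{K(x^*)}[x^*-\eta F(x^*)]$. Here $\Delta=s-\eta(g+w)=r-\eta g_+$. By \eqref{normal} and Young's inequality,
\begin{align*}
0&\le2\ip{\Delta}{v_+}+\tfrac a\eta\|\Delta\|^2+\eta\gamma L\|v\|^2\\
&=\Big[2\ip{r}{v_+-ag_+}+\tfrac a\eta\|r\|^2\Big]+\Big[a\eta\|g_+\|^2-2\eta\ip{g_+}{v_+}\Big]+\eta\gamma L\|v\|^2 .
\end{align*}
By QG and Lipschitz continuity, the second bracket is at most $-\eta(\gamma L+2\sigma)\|v_+\|^2$. Since $v_+-ag_+=W_++bD_+$, identity \eqref{rid} shows that the first bracket equals
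\begin{align*}
&\|W-\eta w\|^2-\|W_+\|^2-\tfrac b\eta\|r\|^2+2b\ip{r}{D_+}\\
&\qquad=\|W-\eta w\|^2-\|W_+\|^2-\tfrac b\eta\|s\|^2+b\eta\|D_+\|^2 .
\end{align*}
Next,
\[
\eta\|D_+\|\le\tfrac14\|p-x_k\|+\eta\|w\|\le\tfrac14\|s\|+\tfrac\eta4\|D\|+\tfrac{5\eta}4\|w\| .
\]
Squaring with $(c_1+c_2+c_3)^2\le4c_1^2+4c_2^2+2c_3^2$ and multiplying by $4b/\eta$ gives
\[
-\tfrac b\eta\|s\|^2\le-4b\eta\|D_+\|^2+b\eta\|D\|^2+13\eta^2\|w\|^2 .
\]
Combining these estimates, we obtain
\begin{equation}\label{lyap}
\Phi_++2\eta\sigma\|v_+\|^2+2b\eta\|D_+\|^2\le\Phi-2\eta\ip{W}{w}+14\eta^2\|w\|^2 .
\end{equation}
Since $2\eta\sigma=16\theta$ and $\theta\le1/32$, the left side is at least $(1+4\theta)\Phi_+$ by \eqref{equiv}.

\medskip\noindent\emph{Sampling and projection errors.} Let $a_k=\E[\Phi(x_k,\hat G_{k-1})]$. The vector $W$ is determined before $\hat G_k$ is drawn, so \eqref{lyap} gives $(1+4\theta)\E[\Phi_+]\le a_k+14\eta^2\nu^2/N_k$. The Lipschitz bound on $\sqrt\Phi$ and Young's inequality give
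\[
a_{k+1}\le(1+\theta)\E[\Phi_+]+2(1+1/\theta)C/t_k^2 .
\]
As $(1+\theta)/(1+4\theta)\le1-2\theta$ and $2(1+1/\theta)\le3/\theta$, the recursion \eqref{recursion} holds. By \eqref{equiv}, $a_0\le4R^2+3\eta^2\nu^2/N_0\le5R^2$. Lemma \ref{rec} and \eqref{equiv} now yield \eqref{reflrate}. The complexity follows from Lemma \ref{rec} with $\epsilon/\sqrt{20}$ in place of $\epsilon$, because $\eta/\theta=8/\sigma$. \qed

\medskip
The proof is unchanged if $F$, $K$ and $x_0$ are random but determined before the first batch is drawn, provided that $\mu,L,\gamma$ and $R$ are deterministic. We use it in this form below.

\section{Proximal Method}\label{app:prox}
{\bf Proof of Lemma \ref{lem:epoch}.}
\emph{Convex $X^*$.} Let $y=J_\lambda(z)$ with $z\in X$ and $0<\lambda\le1/(32\mu)$. Convexity gives $\ip{\bar z-\bar y}{y-\bar y}\le0$. By Lemma \ref{lem:res}(a),
\[
d(z)d(y)\ge\ip{z-\bar z}{y-\bar y}\ge\ip{z-\bar y}{y-\bar y}=d(y)^2+\lambda\ip{B(y)}{y-\bar y}\ge(1+\lambda\sigma/2)d(y)^2 .
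\]
Since $\sum_j\lambda_j\sigma/2\ge\delta/8$, we get $d(y_m)\le d(x)/(1+\delta/8)\le(1-\delta/16)d(x)$.

\medskip\noindent\emph{General $X^*$.} Write $\lambda=\lambda_1$, $\tau=m\lambda=1/(4\mu)$, $v=\|B(y_0)\|$ and $V=4v/3$.

\emph{Step 1: the first proximal step.} Expand the squared norm of $x-\bar x=(y_0-\bar x)+\lambda_0B(y_0)$. By Lemma \ref{lem:res}(a) and $B(\bar x)=0$,
\begin{equation}\label{first}
d(x)^2\ge(1-2\lambda_0\mu)\|y_0-\bar x\|^2+\lambda_0^2v^2\ge(1-\delta/16)\,d(y_0)^2+\lambda_0^2v^2 .
\end{equation}

\emph{Step 2: the flow.} The problem $\dot u=-B(u)$, $u(0)=y_0$, is equivalent to
\[
u(t)=e^{-t/\eta_0}y_0+\frac1{\eta_0}\int_0^te^{-(t-s)/\eta_0}\,\cT(u(s))\,ds .
\]
For a path in $X$, the right side is an average of points of $X$. Since $\cT$ is Lipschitz, Picard iteration gives a $C^1$ solution in $X$ on $[0,\tau]$.

Let $\bar u$ be the nearest solution associated with $u(t)$. Comparing $d(u(t+s))$ with $\|u(t+s)-\bar u\|$ shows that the upper right derivative of $d(u(t))^2$ is at most $-2\ip{B(u(t))}{u(t)-\bar u}\le-\sigma d(u(t))^2$. Therefore
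\begin{equation}\label{flow}
d(u(\tau))\le e^{-\delta/8}d(y_0).
\end{equation}

\emph{Step 3: the residuals stay small.} Lemma \ref{lem:res}(a) and Gronwall's inequality give $\|u(t+s)-u(t)\|\le e^{\mu t}\|u(s)-u(0)\|$. Dividing by $s$ and letting $s\downarrow0$ gives $\|B(u(t))\|\le e^{1/4}v\le V$ on $[0,\tau]$.

For $j\ge1$ we have $y_{j-1}-y_j=\lambda B(y_j)$. Lemma \ref{lem:res}(a) then gives
\[
\ip{B(y_{j-1})}{B(y_j)}\ge(1-\lambda\mu)\|B(y_j)\|^2 .
\]
Hence $\|B(y_j)\|\le(1-\lambda\mu)^{-m}v\le V$ for $0\le j\le m$.

\emph{Step 4: tracking the flow.} This step is a Hilbert space form of the classical error estimate for implicit Euler steps \cite{CL}. Let $y(t)$ be the piecewise linear path with $y(j\lambda)=y_j$, and let $\phi(t)=\|y(t)-u(t)\|^2$. On $((j-1)\lambda,j\lambda)$ we have $\dot y=-B(y_j)$ and $\|y-y_j\|\le\lambda V$. Thus
\begin{align*}
\dot\phi&=-2\ip{B(y_j)-B(u)}{y_j-u}-2\ip{B(y_j)-B(u)}{y-y_j}\\
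&\le2\mu\|y_j-u\|^2+4\lambda V^2\le4\mu\phi+4\mu\lambda^2V^2+4\lambda V^2\le4\mu\phi+5\lambda V^2 .
\end{align*}
Since $\phi(0)=0$ and $4\mu\tau=1$, we obtain $\phi(\tau)\le5(e-1)\lambda\tau V^2\le9\lambda\tau V^2=v^2/(m\mu^2)$.

\emph{Step 5: conclusion.} By \eqref{flow} and Step 4, $d(y_m)\le e^{-\delta/8}d(y_0)+v/(\mu\sqrt m)$. The Cauchy--Schwarz inequality and \eqref{first} give
\[
d(y_m)^2\le\Big(\frac{e^{-\delta/4}}{1-\delta/16}+\frac1{m\mu^2\lambda_0^2}\Big)d(x)^2 .
\]
For $0<\delta\le1$ we have $e^{-\delta/4}\le1-7\delta/32$, so the first fraction is at most $1-5\delta/32$. The second is at most $\delta/32$ by \eqref{par}. Their sum is at most $1-\delta/8\le(1-\delta/16)^2$. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:prox}.}
If $\kappa^2<2m$, the bounds follow from Corollary \ref{cor:grad}. Assume $\kappa^2\ge2m$. Then $\kappa\ge4$ and $\gamma<1/4$. By Lemma \ref{lem:res}(c), Theorem \ref{th:refl} applies to each subproblem as soon as the radius $6R_k$ is valid. Write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

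\medskip\noindent\emph{Rate.} Suppose that $\|d(x_k)\|_{L^2}\le R_k$, and let $y_j$ be the exact sequence of Lemma \ref{lem:epoch} started at $x_k$. The Lipschitz constants of the resolvents satisfy
\[
\prod_{j=0}^m(1-\lambda_j\mu)^{-1}\le\big(1-\tfrac1{32}-\tfrac14\big)^{-1}\le\tfrac32 .
\]
In particular, $d(y_j)\le\frac32d(x_k)$. We show by induction on $j$ that
\begin{equation}\label{tol}
\|\hat y_j-J_{\lambda_j}(\hat y_{j-1})\|_{L^2}\le\zeta_jR_k .
\end{equation}
If \eqref{tol} holds for all indices below $j$, then
\begin{equation}\label{acc}
\|\hat y_{j-1}-y_{j-1}\|_{L^2}\le\tfrac32\sum_{i<j}\zeta_iR_k\le\tfrac\delta{32}R_k .
\end{equation}
Hence $\|d(\hat y_{j-1})\|_{L^2}\le2R_k$, and the radius $6R_k$ is valid by Lemma \ref{lem:res}(c). Since $Y$ is nonexpansive, Theorem \ref{th:refl} gives \eqref{tol} for the index $j$.

Now \eqref{acc} with $j=m+1$ and Lemma \ref{lem:epoch} yield
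\[
\|d(x_{k+1})\|_{L^2}\le\big(1-\tfrac\delta{16}+\tfrac\delta{32}\big)R_k=R_{k+1}.
\]

\noindent\emph{Cost.} For subproblem $j$, the modulus $\tilde\sigma=\tilde\mu-\gamma\tilde L$ satisfies $1/\tilde\sigma\le2(\eta_0+\lambda_j)$ and $\tilde L/\tilde\sigma\le3+2L\lambda_j$. Also $\log(1/\zeta_j)=\cO(\log(2/\delta))$ and $\sum_jL\lambda_j\le\kappa$. By Theorem \ref{th:refl}, one outer iteration uses $\cO((m+\kappa)\log(2/\delta))$ projections. We have $R_k\le\epsilon$ after $\cO(\delta^{-1}\log(R/\epsilon))$ outer iterations, which gives the bound on $P$.

Since $\eta_0=1/(\kappa^2\mu)\le1/(2m\mu)$, we have $(\eta_0+\lambda_j)/\zeta_j\le96/\sigma$ for every $j$. Beyond a constant number per projection, outer iteration $k$ therefore uses $\cO(m\nu^2/(\sigma R_k)^2)$ samples. Finally, $\sum_{k:R_k>\epsilon}R_k^{-2}\le32/(\delta\epsilon^2)$. \qed

\section{Lower Bounds}\label{app:low}
{\bf Proof of Theorem \ref{th:low}.}
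\emph{A family of instances.} On $\R^{2\ell}$ with standard basis $\{\be_i\}$, define the skew-symmetric orthogonal matrix $S$ by $S\be_{2i-1}=\be_{2i}$ and $S\be_{2i}=-\be_{2i-1}$. Let
\[
A=\mu I+\omega S,\qquad M=\frac\gamma LA,\qquad c^2=1-\frac{2\gamma\mu}L+\gamma^2=\frac{\omega^2+\sigma^2}{L^2}.
\]
Then $\omega/L\le c\le1$, and direct multiplication gives
\begin{equation}\label{alg}
AA^\top=L^2I,\qquad(I-M)(I-M)^\top=c^2I,\qquad A(I-M)^{-1}=c^{-2}(\sigma I+\omega S).
\end{equation}
For a subspace $\mathcal V$ and a vector $f$, put
\[
Z=\{y\in\mathcal V:\|y\|\le R\},\qquad K(x)=Mx+Z,\qquad F(x)=Ax-f/c^2 .
\]
Since $\|M\|=\gamma<\mu/L$, we have $K(x)\subseteq X$ for $x\in X$, and Assumption \ref{a3} holds by \eqref{shift}. Suppose that
\begin{equation}\label{ycond}
y\in\mathcal V,\qquad\|y\|\le cR,\qquad(\sigma I+\omega S)y-f\perp\mathcal V .
\end{equation}
By \eqref{alg}, the point $x^*=(I-M)^{-1}y$ has norm $\|y\|/c\le R$, lies in $K(x^*)$, and satisfies $F(x^*)\perp\mathcal V$. It is therefore a solution. It is the only one, because \eqref{pyth} and strong monotonicity make $\cT$ a contraction. So the instance belongs to $\mathcal I(\gamma)$.

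\medskip\noindent{\bf(i)} \emph{A slowly decaying solution.} Let $\mathcal V$ be spanned by the orthonormal vectors $\mathbf v_i=(\be_{2i}+\be_{2i+1})/\sqrt2$ for $1\le i<\ell$, and let $f=\omega\be_2/\sqrt2$. For $y=\sum_iy_i\mathbf v_i$, the orthogonality condition in \eqref{ycond} reads
\[
\sigma y_i+\frac\omega2(y_{i-1}-y_{i+1})=\frac\omega2\mathbf 1_{\{i=1\}}\quad(1\le i<\ell),\qquad y_0=y_\ell=0 .
\]
The matrix of this system is $\sigma I$ plus a skew-symmetric matrix, so its inverse has norm at most $1/\sigma$.

Let $r\in(0,1)$ solve $1/r-r=2\sigma/\omega$. Then $\log(1/r)=\operatorname{arcsinh}(\sigma/\omega)\le\sigma/\omega$. The numbers $-(-r)^i$, $1\le i<\ell$, satisfy every equation except the last, where the residual has modulus $\omega r^\ell/2$. They therefore differ from the exact solution by at most $\omega r^\ell/(2\sigma)$ in norm. With $k=2T+1$, it follows that $\sum_{i>k}y_i^2/\|y\|^2\to r^{2k}$ as $\ell\to\infty$. Fix $\ell>k+1$ for which this ratio is at least $r^{2k+2}$, and rescale $f$ so that $\|y\|=cR$.

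Let $E_j=\operatorname{span}\{\be_1,\dots,\be_{2j}\}$. The orthogonal matrix $(I-M)/c$ preserves $E_k$, and $\mathbf v_i\perp E_k$ for $i>k$. Hence
\begin{equation}\label{tail}
\operatorname{dist}(x^*,E_k)=\operatorname{dist}(y,E_k)/c\ge Rr^{k+1}\ge R\exp(-2(T+1)\sigma/\omega).
\end{equation}

\emph{The resisting oracle.} If $j\ge1$ and $x,u\in E_j$, then both oracle answers lie in $E_{j+1}$. Indeed, $A$ and $M$ preserve $E_j$, and $f\in E_1$. Moreover, $\cP_{K(x)}[u]-Mx$ is a scalar multiple of $\cP_{\mathcal V}[u-Mx]\in E_{j+1}$.

For an orthogonal matrix $U$, the rotated instance $F_U(x)=UF(U^\top x)$, $K_U(x)=UK(U^\top x)$ belongs to $\mathcal I(\gamma)$ and has the solution $Ux^*$. We construct $U_0,\dots,U_T$ so that, on the instance $U_t$, the first $t$ queries and their answers lie in $U_tE_{2t}$. Take $U_0=I$. Given $U_t$, the first $t$ answers determine the next query $(x,u)$. Since $E_{2t+1}$ has two more dimensions than $E_{2t}$, there is an orthogonal $U_{t+1}$ that agrees with $U_t$ on $E_{2t}$ and satisfies $x,u\in U_{t+1}E_{2t+1}$. The first $t$ queries and answers are unchanged, because they lie in $U_tE_{2t}$. The new answers lie in $U_{t+1}E_{2t+2}$.

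One more rotation of this kind gives an instance $U$ on which $\hat x\in UE_{2T+1}=UE_k$. The claim follows from \eqref{tail}.

\medskip\noindent{\bf(ii)} Take $\ell=1$, $\mathcal V=\operatorname{span}\{\be_1\}$, $y_\pm=\pm4c\epsilon\,\be_1$ and $f_\pm=\sigma y_\pm$. Then \eqref{ycond} holds. The two instances have the same map $K$, and their solutions are opposite vectors of norm $4\epsilon$. Let $G(x,\xi)=F_\pm(x)+\nu\xi\be_1$, where the samples of $\xi$ are independent standard normal variables.

At every point, $F_+-F_-=-(8\sigma\epsilon/c)\be_1$. By the chain rule, the Kullback--Leibler divergence between the laws of the two runs is at most $32N\sigma^2\epsilon^2/(c^2\nu^2)$. By Markov's inequality, in each run $\hat x$ lies in the open ball of radius $4\epsilon$ about the solution with probability at least $3/4$. These two balls are disjoint, so the total variation distance between the laws is at least $1/2$. By Pinsker's inequality, the divergence is at least $1/2$. Hence $N\ge c^2\nu^2/(64\sigma^2\epsilon^2)$, and $c\ge\omega/L$ completes the proof. \qed

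\end{document}
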